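# Approximate synthesis of monotone one-ports in periodic steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which relations between periodic currents and voltages, of a fixed period, can be approximated by one-port circuits of monotone resistors and linear inductors and capacitors. Two explicit conditions are necessary and sufficient: monotonicity under time shifts, and an inequality which bounds the failure of reciprocity by the incremental dissipation. The second condition is automatic for passive linear time-invariant one-ports, but it excludes a causal, time-invariant, maximal monotone system with a single state. The synthesis uses no transformers, so this part of the Bott–Duffin theorem survives, in approximate form, for nonlinear circuits. The other part fails: the periodic behavior of some monotone RLC circuits cannot be approximated by series/parallel circuits of any size.

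## I. Introduction

Linear circuit theory has a complete answer to the question of which one-ports can be built. Following Foster's treatment of the lossless case [1], Brune [2] showed that every rational positive real function is the impedance of a circuit. Bott and Duffin [3] showed that the circuit needs no transformers, and that series and parallel connections of resistors, inductors and capacitors suffice.

Monotone nonlinear circuits go back to Duffin [4], Minty [5] and Desoer and Wu [6]. Chaffey and Sepulchre [7] propose them as the nonlinear counterpart of positive real functions. Taking the Bott–Duffin theorem as their model, they form series/parallel interconnections of monotone elements, and treat the result as a monotone operator on periodic signals. Their main physical class consists of monotone resistors and linear time-invariant (LTI) inductors and capacitors, since nonlinear inductors and capacitors are not monotone in general. Their theory leads from circuits to operators. It leaves open which operators come from circuits. The difficulty of relating external monotonicity to internal models is discussed further in [8].

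The closest synthesis results we know concern either static circuits or models which are not circuits. Chua and Curtin [9] synthesize reciprocal piecewise-linear resistive multiports. The static maps approximated by nonlinear resistive networks are studied by Scellier and Mishra [10] and by van Waarde, Scellier and Nguyen [11]. Monotone operators are modelled by kernel methods in [12]. Furuya, Korolev and Yaguchi [13] approximate maximal monotone operators by encoder–decoder architectures in the sense of graph convergence, which is essentially the sense used here.

Some necessary conditions are classical. Comparing a waveform of a monotone resistor with its own time shifts gives the frequency conversion bounds of Page [14] and Pantell [15], and underlies the multipliers of Zames and Falb [16] and Willems and Brockett [17]. Reciprocity of resistive circuits is expressed by Millar's content and co-content [18], or by Rockafellar's cyclic monotonicity [19]. Reciprocity of linear circuits follows from Tellegen's theorem applied to time-reversed signals [20].

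In this paper, we combine time shifts and time reversal into a necessary and sufficient condition for approximate realizability on signals of a fixed period (Theorem 1). We then show that series/parallel circuits give a strictly smaller class (Theorem 2). Writing each class for its closure, we obtain

$$
\text{series/parallel RLC}\ \subsetneq\ \text{RLC}\ =\ \text{RLC with transformers}\ \subsetneq\ \text{time-invariant monotone}.
$$

For LTI one-ports, all four classes coincide. Our results concern the periodic steady state. They say nothing about transients, and give no bound on the number of elements.

The paper has three parts. Sections II and III give an example and the definitions. Sections IV and V state and prove the realizability theorem. Section VI treats series/parallel circuits.

## II. Motivating example

Describe a one-port by its incident and reflected waves, $u=v+i$ and $y=v-i$. For any two trajectories,

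$$4\langle v_1-v_2,\,i_1-i_2\rangle=\|u_1-u_2\|^2-\|y_1-y_2\|^2,$$

so the one-port is maximal monotone when $u\mapsto y$ is everywhere defined and nonexpansive.

An ideal diode, suitably oriented, is the map $y=|u|$. A unit capacitor is the all-pass filter $y=Au$, where $A(s)=(1-s)/(1+s)$. Their composition $y=A|u|$ is the system

$$\dot x=-x+|u|,\qquad y=2x-|u|. \tag{1}$$

This one-port is causal and time-invariant, and it forgets its initial state exponentially. It is maximal monotone on signals of any period. It can be built by placing the diode and the capacitor on two ports of a circulator.

In the linear theory, a nonreciprocal element such as a circulator can always be removed from a one-port, because a scalar impedance equals its transpose. Example 1 will show that the circulator cannot be removed from (1), even approximately.

## III. Periodic trajectories and monotone circuits

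### A. Signal spaces

We scale time so that the period is $2\pi$, and write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$, norms and convolutions use the Lebesgue measure of total mass one. Let $\mathcal H=L_2(\mathbb T;\mathbb R)$. The Fourier coefficients of $u$ are $\hat u(k)=\int u(t)e^{-jkt}dt$, and its mean is $\bar u=\hat u(0)$. A star superscript on a complex number denotes conjugation.

A *trajectory* is a pair $w=(i,v)\in\mathcal H\times\mathcal H$, with $\|w\|^2=\|i\|^2+\|v\|^2$. A *relation* is a set of trajectories. As in [7], it is *$\mu$-monotone* if $\langle i_1-i_2,v_1-v_2\rangle\ge\mu\|i_1-i_2\|^2$ for any two of its members, and *coercive* if this holds for some $\mu>0$.

We use two standard facts [21]. If $M$ is maximal monotone and $\alpha>0$, the resolvent $\operatorname{res}_{\alpha M}=(I+\alpha M)^{-1}$ is everywhere defined and nonexpansive. A coercive Lipschitz map of a Hilbert space to itself is bijective.

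### B. Circuits and their limits

A *resistor* is a maximal monotone relation on $\mathbb R$, applied at each time. Examples are constant voltage and current sources, and the ideal diode $\{v\le0,\ i\ge0,\ vi=0\}$. Capacitors and inductors obey $i=C\dot v$ and $v=L\,di/dt$, with constants $C,L>0$. All these elements are maximal monotone on $\mathcal H$.

An *RLC circuit* is a finite connected graph with two terminals and an element on each branch. Its trajectories are the port values of the branch trajectories which obey Kirchhoff's laws and the element laws. It is *series/parallel* if it is built from single elements by series and parallel connections. It is *regular* if every port current in $\mathcal H$ determines unique branch trajectories, and the resulting impedance $i\mapsto v$ is coercive and Lipschitz.

**Definition 1.** A relation $M$ is an *RLC limit* if, for every finite subset of $M$ and every $\varepsilon>0$, some RLC circuit has a trajectory within $\varepsilon$ of each member of the subset. It is a *series/parallel limit* if the circuits can be chosen series/parallel.

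### C. Dissipation and reciprocity defect

For trajectories $w_a$ and $w_b$, define

$$\Delta_{ab}(\tau)=\int\big(v_a(t)-v_b(t-\tau)\big)\big(i_a(t)-i_b(t-\tau)\big)\,dt,$$

$$W_{ab}(\sigma)=\int\big(v_a(t)\,i_b(\sigma-t)-i_a(t)\,v_b(\sigma-t)\big)\,dt .$$

We call these the *incremental dissipation* and the *reciprocity defect*. They satisfy $\Delta_{ba}(\tau)=\Delta_{ab}(-\tau)$ and $W_{ba}=-W_{ab}$. At each harmonic $k\ne0$,

$$\hat\Delta_{ab}=-(\hat v_a\hat i_b^{\,*}+\hat i_a\hat v_b^{\,*}),\qquad \hat W_{ab}=\hat v_a\hat i_b-\hat i_a\hat v_b. \tag{2}$$

With $P_a=\langle i_a,v_a\rangle$, their means are

$$\bar\Delta_{ab}=P_a+P_b-\bar v_a\bar i_b-\bar i_a\bar v_b,\qquad \bar W_{ab}=\bar v_a\bar i_b-\bar i_a\bar v_b. \tag{3}$$

By the Cauchy–Schwarz inequality, both functions lie in the Wiener algebra $\mathcal A$, which has norm $\|u\|_{\mathcal A}=\sum_k|\hat u(k)|$. In this norm they depend continuously on $w_a$ and $w_b$.

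Tellegen's theorem gives $v_a(t)i_b(s)=\sum_e v^e_a(t)i^e_b(s)$, where $e$ runs over the branches of a circuit. Hence

$$\Delta_{ab}=\sum_e\Delta^e_{ab},\qquad W_{ab}=\sum_eW^e_{ab}. \tag{4}$$

## IV. Realizability of monotone one-ports

### A. The main theorem

**Theorem 1.** *A relation $M=\{w_a\}$ on $\mathcal H$ is an RLC limit if and only if there are real numbers $\varphi_a$ such that, for all $a$ and $b$, equal or not,*

$$\Delta_{ab}(\tau)\ge0\quad\text{for all }\tau, \tag{S}$$

$$\int\big|W_{ab}(\sigma)-\varphi_a+\varphi_b\big|\,d\sigma\ \le\ \int\Delta_{ab}(\tau)\,d\tau. \tag{R}$$

*In that case the approximating circuits can be chosen regular, and made of ideal diodes, constant sources and positive linear resistors, inductors and capacitors.*

For a time-invariant relation, (S) is monotonicity. The reciprocity inequality (R) is the new condition. An LTI one-port has $W_{ab}=0$, so there (R) follows from (S). For finitely many measured trajectories, (R) confines each difference $\varphi_a-\varphi_b$ to an interval, and so is a linear feasibility problem. Before the proof, we return to Section II and draw some consequences.

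**Example 1.** Drive (1) with $u_0=0$, $u_a=p$ and $u_b=-p$, where $p\ge0$ is a pulse of mean one. Since $\|y\|=\|u\|$, we have $\Delta_{a0}=\Delta_{b0}=0$. Also $W_{a0}=W_{b0}=0$, so (R) would force $\varphi_a=\varphi_0=\varphi_b$.

Since $y_a=y_b=Ap$, we find $\Delta_{ab}(\tau)=\langle p,p(\cdot-\tau)\rangle$, which has mean one. With $q=p*p$,

$$W_{ab}=\tfrac12(y_a*u_b-u_a*y_b)=-Aq=q-2x,$$

where $x$ is the periodic solution of $\dot x=-x+q$. This $x$ is nonnegative, has mean one, and is bounded independently of $p$. As the pulse narrows, $\|W_{ab}\|_1\to3$, which contradicts (R). The argument applies to any period, so (1) is not an RLC limit for any period.

### B. Approximation of operators

**Corollary 1.** *Let $M$ be maximal monotone and satisfy (S) and (R).*

1. *There are regular RLC circuits with impedances $Z_n$ such that $\operatorname{res}_{\alpha Z_n}\to\operatorname{res}_{\alpha M}$ uniformly on compact subsets of $\mathcal H$, for each $\alpha>0$.*
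2. *If $M:\mathcal H\to\mathcal H$ is a continuous map, then on any compact set it is a uniform limit of impedances of regular RLC circuits.*
3. *If $(0,0)\in M$, every resistor law in these circuits can be taken to pass through the origin.*

*Proof.* Choose a dense sequence in $M$, and let $Z_n$ approximate its first $n$ members within $1/n$. The signals $i+\alpha v$ from this sequence are dense in $\mathcal H$, and the resolvents converge at each of them. Resolvents are nonexpansive, which gives part 1.

Shunting $Z_n$ by a conductance $\alpha$ gives the impedance $(I-\operatorname{res}_{\alpha Z_n})/\alpha$. As $n\to\infty$, this converges to $M\circ\operatorname{res}_{\alpha M}$. Since $\|\operatorname{res}_{\alpha M}u-u\|\le\alpha\|Mu\|$, letting $\alpha\to0$ gives part 2.

For part 3, the solution of the $n$th circuit with $i+v=0$ is unique. It is therefore invariant under time shifts, and so constant in every branch. Its port value tends to zero by part 1. Subtracting this solution from every branch translates each resistor law through the origin, and leaves the inductors and capacitors unchanged. ∎

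The next result shows that the class of RLC limits is large. Every time-invariant Lipschitz operator enters it once enough series resistance is added.

**Corollary 2.** *Let $N:\mathcal H\to\mathcal H$ commute with time shifts, and be $\lambda$-Lipschitz and $\mu$-monotone, with $\mu$ of either sign. If $\rho+\mu\ge\frac{\sqrt5}{2}\lambda$, then $N+\rho I$ is an RLC limit.*

*Proof.* The operator $N$ maps constants to constants through a $\lambda$-Lipschitz function $\nu$. Write $i_a=x_a+p_a$ and $Ni_a=\nu(x_a)+c_a+q_a$, where $x_a,c_a$ are constants and $p_a,q_a$ have mean zero. With $r_a=\|p_a\|$, we have $c_a^2+\|q_a\|^2\le\lambda^2r_a^2$.

Put $h=x_b-x_a$ and $E=h^2+r_a^2+r_b^2$. This is the mean over $\tau$ of $\|i_a-i_b(\cdot-\tau)\|^2$. Condition (S) holds, and $\bar\Delta_{ab}\ge(\rho+\mu)E$. The choice $\varphi_a=(\nu(x_a)+c_a)x_a-2\int_0^{x_a}\nu(\xi)\,d\xi$ gives

$$W_{ab}-\varphi_a+\varphi_b=\int_{x_a}^{x_b}(2\xi-x_a-x_b)\nu'(\xi)\,d\xi+(c_ah+q_a*p_b)+(c_bh-p_a*q_b).$$

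By the Cauchy–Schwarz inequality, its modulus is at most

$$\lambda\Big(\tfrac12h^2+r_a\sqrt{h^2+r_b^2}+r_b\sqrt{h^2+r_a^2}\Big)\le\lambda\Big(\tfrac12h^2+\sqrt{E^2-h^4}\Big)\le\tfrac{\sqrt5}{2}\lambda E .$$

Thus (R) holds. ∎

### C. Proof of necessity

Inductors and capacitors have $\Delta_{ab}=W_{ab}=0$, and we take $\varphi=0$ for them.

A resistor clearly satisfies (S). Its law is $i\in\partial F(v)$ for a closed convex function $F$ [19], whose convex conjugate we denote by $G$. For points $(i,v)$ and $(i',v')$ of the law, the numbers

$$\Gamma=F(v)+G(i')-vi',\qquad \Gamma'=F(v')+G(i)-v'i$$

are nonnegative, and their sum is $(v-v')(i-i')$. Put $\psi(i,v)=F(v)-G(i)$, the co-content minus the content. The inequality $|\Gamma'-\Gamma|\le\Gamma+\Gamma'$ reads

$$\big|vi'-iv'-\psi(i,v)+\psi(i',v')\big|\le(v-v')(i-i'). \tag{5}$$

In particular, $\psi$ is continuous on the law and grows at most quadratically. We may therefore define $\varphi_a=\int\psi(w_a(t))\,dt$. Insert $w_a(t)$ and $w_b(\sigma-t)$ in (5), and integrate over $t$ and then $\sigma$. This gives (R).

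By (4), every circuit satisfies (S) and (R), with $\varphi_a=\sum_e\varphi^e_a$.

To pass to limits, fix a member $w_o$ of $M$ and normalize $\varphi_o=0$. Then (R) gives $|\varphi_a|\le\|W_{ao}\|_1+\bar\Delta_{ao}$. On a finite subset of $M$ containing $w_o$, the numbers $\varphi_a$ of the approximating circuits thus have a convergent subsequence, and (S) and (R) hold in the limit. The same bound and Tychonoff's theorem give one choice of $\varphi$ for all of $M$. ∎

**Corollary 3.** *Admitting ideal transformers, or any other passive reciprocal LTI multiports, does not enlarge the class of RLC limits.*

*Proof.* Summed over the ports of such an element, $\Delta_{ab}\ge0$ and $W_{ab}=0$. The proof of necessity therefore applies unchanged, and Theorem 1 gives the result. ∎

## V. Transformerless synthesis

We now prove sufficiency. Fix trajectories $w_1,\dots,w_m$ satisfying (S) and (R).

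The architecture is that of Darlington [22]: a lossless network terminated in resistors. We choose diode waveforms which account for the required $\Delta$ and $W$, and then build an LC network which connects them to the port. At a nonzero frequency, inductors and capacitors can do the work of transformers. At zero frequency they cannot, so we first treat the mean values.

### A. The mean values

A *mean network* is a series/parallel graph in which each branch carries a voltage vector $x^e\in\mathbb R^m$ and a current vector $y^e\in\mathbb R^m$, obeying Kirchhoff's laws in each coordinate. Write $\mathbf 1$ for the all-ones vector and $\mathbf e_a$ for the standard basis. Each branch, suitably oriented, must be one of the following:

- a voltage source, for which $x^e$ is a multiple of $\mathbf 1$;
- a current source, for which $y^e$ is a multiple of $\mathbf 1$;
- a diode of *type* $(a,b)$ and *weight* $\alpha\beta$, for which $x^e=-\alpha\mathbf e_a$ and $y^e=\beta\mathbf e_b$, with $\alpha,\beta>0$.

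A triple $(x,y,d)$ is *attainable* if some mean network has port voltage $x$, port current $y$, and diodes of type $(a,b)$ with total weight $d_{ab}$.

**Lemma 1.** *Let $x,y,f,g\in\mathbb R^m$. If $d_{ab}=f_a+g_b-x_ay_b\ge0$ for all $a,b$, then $(x,y,d)$ is attainable.*

*Proof.* Series connection adds $x$ and $d$ at fixed $y$. Parallel connection adds $y$ and $d$ at fixed $x$. Exchanging the terminals negates $x$ and $y$, and sources add multiples of $\mathbf 1$ to either. Hence, for vectors $p,q\ge0$ and scalars $\xi,\eta$, the triples

$$(\xi\mathbf 1-p,\ \eta\mathbf 1+q,\ pq^\top),\qquad(\xi\mathbf 1+p,\ \eta\mathbf 1-q,\ pq^\top) \tag{6}$$

are attainable.

Let $F(\xi)=\max_b(\xi y_b-g_b)$. Take a finite rectangular grid in the $(\xi,\eta)$ plane, with at least one cell, whose lines include all $\xi=x_a$ and $\eta=y_b$. Consider a cell of width $h$ and height $h'$, with a fraction $\theta$ of its area above the graph of $F'$. Let $s_a=1$ if the cell lies to the left of $x_a$, and $t_b=1$ if it lies below $y_b$. The other entries of $s$ and $t$ are zero. Assign to the cell the parallel connection of

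$$\big(hs,\ \theta h't,\ \theta hh'(\mathbf 1-s)t^\top\big)\quad\text{and}\quad\big(hs,\ (1-\theta)h't,\ (1-\theta)hh'\,s(\mathbf 1-t)^\top\big).$$

Both have the form (6). The cell then has voltage $hs$ and current $h't$. Connect the cells of each column in parallel, connect the columns in series, and add sources. This attains a triple $(x,y,d^0)$, where $d^0_{ab}$ is the area, within the grid, of

$$\{\xi>x_a,\ F'(\xi)<\eta<y_b\}\ \cup\ \{\xi<x_a,\ y_b<\eta<F'(\xi)\}.$$

Let $F_b(\xi)=F(\xi)-\xi y_b$. As $F_b$ is convex, the full area of this set is $F_b(x_a)-\inf F_b$. The hypothesis gives $F(x_a)\le f_a$, and $F_b\ge-g_b$ by definition. Thus $d^0_{ab}\le d_{ab}$.

By Tellegen's theorem, $d^0_{ab}+x_ay_b$ is the sum of $x^e_ay^e_b$ over the sources. It is therefore a function of $a$ plus a function of $b$. It follows that $d-d^0=p\mathbf 1^\top+\mathbf 1q^\top$. Normalizing $\min_ap_a=0$ makes both $p$ and $q$ nonnegative.

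By (6), $(-p,0,p\mathbf 1^\top)$ is attainable. In series with a zero current source it gives $(x,0,p\mathbf 1^\top)$, which we connect in parallel with $(x,y,d^0)$. Dually, $(0,y,\mathbf 1q^\top)$ is attainable, and we connect it in series. The result is $(x,y,d)$. ∎

### B. The diode waveforms

Each diode will carry one voltage pulse and one current pulse. The difference of their positions locates its contribution to $\Delta$, and the sum locates its contribution to $W$. These can be chosen independently, which is why (R) involves only integrals.

We need the Wiener–Ditkin lemma [23]. Let $\chi_\eta$ be the trapezoid equal to one on $[-\eta,\eta]$ and zero outside $[-2\eta,2\eta]$. If $u\in\mathcal A$ and $u(0)=0$, then $\|\chi_\eta u\|_{\mathcal A}\to0$ as $\eta\to0$. Indeed, $\|\chi_\eta\|_{\mathcal A}\le3$, so it suffices to treat trigonometric polynomials. For these, $\chi_\eta u$ and its derivative tend to zero in $L_2$.

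**Lemma 2.** *For every $\varepsilon>0$ there is a graph $\mathcal G$, with an ideal diode or a constant source on each branch $e$, and trajectories $w^e_1,\dots,w^e_m$ of that element, with two properties. For each $a$, the means $\bar w^e_a$ obey Kirchhoff's laws on $\mathcal G$ with port value $\bar w_a$. Moreover,*

$$\sum_{a,b}\sum_{k\ne0}\Big(\Big|\hat\Delta_{ab}(k)-\sum_e\hat\Delta^e_{ab}(k)\Big|+\Big|\hat W_{ab}(k)-\sum_e\hat W^e_{ab}(k)\Big|\Big)<\varepsilon. \tag{7}$$

*Proof.* Let $U_{ab}=W_{ab}-\varphi_a+\varphi_b$ and $d_{ab}=(\bar\Delta_{ab}-\bar U_{ab})/2$. By (R), $d_{ab}\ge0$. By (3),

$$d_{ab}=\tfrac12(P_a+\varphi_a)+\tfrac12(P_b-\varphi_b)-\bar v_a\bar i_b .$$

Take the mean network of Lemma 1, with $x_a=\bar v_a$ and $y_a=\bar i_a$. Give each source its constant trajectories. These contribute nothing to (7).

Define

$$A_{ab}=\frac{d_{ab}}{\bar\Delta_{ab}}\Delta_{ab},\qquad B_{ab}=\max(-U_{ab},0)+\tfrac12\big(\bar\Delta_{ab}-\|U_{ab}\|_1\big),$$

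with $A_{ab}=0$ if $\bar\Delta_{ab}=0$. By (S) and (R), both functions are nonnegative. Both have mean $d_{ab}$, and

$$A_{ab}(\tau)+A_{ba}(-\tau)=\Delta_{ab}(\tau),\qquad B_{ba}-B_{ab}=U_{ab}. \tag{8}$$

Since $A_{aa}(0)=0$, we may replace each nonzero $A_{aa}$ by $(1-\chi_\eta)A_{aa}$, rescaled to have the same mean. For small $\eta$, the error this introduces in (8) is arbitrarily small in $\mathcal A$.

Let $\kappa$ be the rectangular pulse of mean one on $[-h/2,h/2]$, with $h<\eta$, and let $\Lambda=\kappa*\kappa\in\mathcal A$. Given $(\tau,\sigma)$, choose $t_0,s_0$ with $t_0-s_0=\tau$ and $t_0+s_0=\sigma$. Give a diode of type $(a,b)$ the signals

$$v^e_a=-\alpha\,\kappa(\cdot-t_0),\qquad i^e_b=\beta\,\kappa(\cdot-s_0),$$

and set all its other voltages and currents to zero. These signals have the required means. They obey the diode law if $a\ne b$, or if $\tau\notin[-h,h]$. The diode contributes

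- $\alpha\beta\Lambda(\cdot-\tau)$ to $\Delta_{ab}$, and $\alpha\beta\Lambda(\cdot+\tau)$ to $\Delta_{ba}$;
- $-\alpha\beta\Lambda(\cdot-\sigma)$ to $W_{ab}$, and $\alpha\beta\Lambda(\cdot-\sigma)$ to $W_{ba}$.

When $a=b$ the contributions add. There are no others.

For each type with $d_{ab}>0$, discretize the probability density $d_{ab}^{-2}A_{ab}(\tau)B_{ab}(\sigma)$ by finitely many masses $\pi_l$ at points $(\tau_l,\sigma_l)$ of its support. Replace each diode of this type by a series connection of diodes with parameters $(\pi_l\alpha,\beta)$, and give the $l$th one the pulses for $(\tau_l,\sigma_l)$. The means still obey Kirchhoff's laws. The diode law holds because $A_{aa}$ vanishes on $[-\eta,\eta]$.

Translation is continuous in $\mathcal A$. As the discretization is refined, the total contributions of the diodes therefore converge in $\mathcal A$ to the convolutions of $\Lambda$ with the left-hand sides of (8). Also $\Lambda*u\to u$ in $\mathcal A$ as $h\to0$, for each $u\in\mathcal A$, and $U_{ab}-W_{ab}$ is constant. Choosing $\eta$, then $h$, then the discretization gives (7). ∎

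We absorb the error in (7) with finitely many *auxiliary ports*. They carry small signals of mean zero, which need not obey any element law.

Fix $k\ge1$ and $a<b$. By (2), a port whose only nonzero coefficients at this harmonic are $\hat v_a=z$ and $\hat i_b=z'$ has

$$(\hat\Delta_{ab},\hat W_{ab})=(-zz'^{*},\ zz').$$

Any two numbers of equal modulus arise in this way, with $|z|=|z'|$. An arbitrary error $(E,E')$ is the sum of four such pairs, namely $\frac12(E,\pm E)$ and $\frac12(\pm E',E')$. For $a=b$, the error in $\hat\Delta_{aa}$ is real and $W_{aa}=0$, so one port with $\hat\Delta_{aa}=-2\operatorname{Re}zz'^{*}$ suffices.

We use the same ports for all $k\ge1$, and conjugate coefficients for $k\le-1$. By (7), their signals satisfy

$$\sum_{e\text{ auxiliary}}\ \sum_a\|w^e_a\|^2\le\varepsilon. \tag{9}$$

Add each auxiliary port to $\mathcal G$ as a loop, and number all the branches $e=1,\dots,n$. The means still obey Kirchhoff's laws, and (4) now holds exactly at every harmonic $k\ne0$.

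### C. The lossless network

The next lemma builds the network at finitely many frequencies. Transformerless multiport synthesis at one frequency is treated by Milton and Seppecher [24].

**Lemma 3.** *Put $w^0_a=w_a$. For every $\rho>0$ there is a connected network of inductors and capacitors, with ports $0,\dots,n$, which for each $a$ has a solution whose signals at each port $e$ are within $\rho$ of $w^e_a$. Current is counted into the network at port $0$, and out of it at the other ports.*

*Proof.* Truncate all signals to the harmonics $|k|\le K$, with $K$ large.

Fix $1\le k\le K$. Let $V_a,I_a\in\mathbb C^{n+1}$ hold the $k$th coefficients of the port voltages and of the currents into the network, and put $J_a=-jI_a$. By (2) and (4),

$$V_a^\top J_b-J_a^\top V_b=0,\qquad V_a^\top J_b^{*}-J_a^\top V_b^{*}=0\qquad\text{for all }a,b.$$

The real and imaginary parts of the vectors $(V_a,J_a)$ therefore span an isotropic subspace for the standard symplectic form on $\mathbb R^{2n+2}$. It lies in a Lagrangian subspace, which can be written $\{(X\xi,Y\xi):\xi\in\mathbb R^{n+1}\}$ with $X,Y$ real and $X+jY$ unitary.

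The polynomial $\det(X+zY)$ is nonzero at $z=j$. Hence $X\cos\theta+Y\sin\theta$ is invertible for all small $\theta\ne0$. A small symplectic rotation thus turns the subspace into the graph of a real symmetric matrix $S_k$. After an arbitrarily small perturbation of the signals,

$$I_a=jS_kV_a\qquad\text{for all }a. \tag{10}$$

A series LC resonator with non-integer resonant frequency $\omega$ has admittance $jk/(L(\omega^2-k^2))$ at harmonic $k$. Its vector of susceptances at $k=1,\dots,K$, once normalized, tends to $\pm\mathbf e_k$ as $\omega$ tends to $k$ from either side. The positive combinations of these vectors form a dense convex subset of $\mathbb R^K$, which must be all of $\mathbb R^K$. So a nonempty parallel bank of resonators can have any prescribed susceptances at these harmonics. It passes no mean current.

Give each port two nodes of its own. For each vertex of $\mathcal G$, join the nodes which correspond to it by a path of unit inductors. Then connect a bank of resonators between every two port nodes. Let $\Pi$ be the node–port incidence matrix. The matrix $\Pi S_k\Pi^\top$ is real and symmetric with zero row sums, so it is a graph Laplacian with real weights. We can therefore choose the banks so that the total nodal admittance at each harmonic $1\le k\le K$ is $j\Pi S_k\Pi^\top$. As $\Pi^\top$ is onto, every pair satisfying (10) is a solution at that harmonic.

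For the means, give each port node the potential of its vertex in $\mathcal G$. By the current law on $\mathcal G$, the net current into each inductor path is zero, so currents along the path exist which balance every node. Summing over $|k|\le K$ gives the required solutions. ∎

### D. Regularization

The signals of Lemma 3 obey the laws of the terminations only approximately. The next lemma produces an exact solution nearby.

**Lemma 4.** *Suppose signals $w^e$ obey Kirchhoff's laws in an RLC circuit, with port value $w$, and that $\|w^e-z^e\|\le\rho_e$ for some trajectory $z^e$ of element $e$. Choose $\delta_e\in(0,1]$. Put a resistance $\delta_e$ in series with each element, and a conductance $\delta_e$ across the two. The new circuit is regular, and has a trajectory $\tilde w$ with*

$$\|\tilde w-w\|^2\le20\sum_e\Big(\frac{\rho_e^2}{\delta_e}+\delta_e\|z^e\|^2\Big). \tag{11}$$

*Proof.* Write $Q(i,v)=\langle i,v\rangle$. An element trajectory $(i,v)$ becomes the branch trajectory $(i',v')$, where $v'=v+\delta_ei$ and $i'=i+\delta_ev'$. By maximal monotonicity, $v'$ ranges over $\mathcal H$. For differences of trajectories,

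$$Q(i',v')\ge\delta_e\big(\|i\|^2+\|v'\|^2\big)\ge\tfrac13\delta_e\|(i',v')\|^2. \tag{12}$$

Each branch admittance is thus everywhere defined, coercive and Lipschitz. With one node grounded, the map from node potentials to injected currents has the same properties, and is bijective. Tellegen's theorem and (12) show that the impedance $Z$ is coercive and Lipschitz, so the circuit is regular.

As $I+Z$ is onto, there is a solution with $\tilde i+\tilde v=i+v$. The branch trajectory obtained from $z^e$ lies within $r_e=\rho_e+2\delta_e\|z^e\|$ of $w^e$. Let $s$ be its distance from $\tilde w^e$. By (12),

$$Q(\tilde w^e-w^e)\ge\tfrac13\delta_es^2-sr_e-\tfrac12r_e^2\ge-\frac{5r_e^2}{4\delta_e}.$$

By Tellegen's theorem, the left-hand sides sum to $Q(\tilde w-w)=-\frac12\|\tilde w-w\|^2$. This gives (11). ∎

*Proof of sufficiency in Theorem 1.* Fix $\varepsilon>0$. Apply Lemma 2 and add the auxiliary ports. Choose $\delta\in(0,1]$ with $\delta\sum_{e\ge1}\sum_a\|w^e_a\|^2\le\varepsilon$, and then $\rho>0$ with $n\rho^2\le\delta\varepsilon$. Terminate the network of Lemma 3 in the diodes and sources of $\mathcal G$, with unit resistors at the auxiliary ports. For each $a$, apply Lemma 4 to the solution from Lemma 3, with the following choices.

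- For diodes and sources, take $z^e=w^e_a$, $\rho_e=\rho$ and $\delta_e=\delta$. These contribute at most $2\varepsilon$ to the sum in (11).
- For auxiliary ports, take $z^e=0$, $\rho_e=\|w^e_a\|+\rho$ and $\delta_e=1$. By (9), these contribute at most $4\varepsilon$.
- For inductors and capacitors, the laws hold exactly, so $\rho_e=0$. Take the $\delta_e$ so small that these contribute at most $\varepsilon$, for every $a$.

The resulting regular circuit does not depend on $a$. It has a trajectory within $\rho+\sqrt{140\varepsilon}\le13\sqrt\varepsilon$ of each $w_a$. ∎

## VI. Series/parallel circuits

The network of Lemma 3 contains a complete graph. We now show that, in general, it cannot be replaced by a series/parallel one.

**Theorem 2.** *There is a relation on $\mathcal H$, consisting of two trigonometric polynomial trajectories, which is an RLC limit but not a series/parallel limit. Consequently, the relation of some regular RLC circuit is not a series/parallel limit.*

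We find two trajectories whose dissipation can be divided between two one-ports, in series or in parallel, only into proportional parts. The argument resembles the separation of laminates from general microstructures by Šverák [25]. Its rigidity comes from *homometric* sets, which are sets with the same differences [26], [27].

### A. A rigid homometric pair

Identify $\mathbb Z_{13}$ with the multiples of $2\pi/13$ in $\mathbb T$, and let

$$X=\{0,1,3,9\},\qquad Y=\{0,2,5,6\}.$$

Every nonzero residue occurs exactly once as a difference in each set:

| difference | $\pm1$ | $\pm3$ | $\pm4$ | $\pm6$ | $\pm5$ | $\pm2$ |
|---|---|---|---|---|---|---|
| $p,p'\in X$ | 0, 1 | 0, 3 | 0, 9 | 3, 9 | 1, 9 | 1, 3 |
| $q,q'\in Y$ | 5, 6 | 2, 5 | 2, 6 | 0, 6 | 0, 5 | 0, 2 |

Consider points $z=(x,y)$, where $x$ and $y$ are probability measures on $X$ and $Y$. We identify $z$ with $(\hat x(k),\hat y(k))_{k=1}^{13}\in\mathbb C^{26}$, and use the maximum norm. Write $z\sim z'$ if

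$$\operatorname{Re}\hat x(k)\hat x'(k)^*=\operatorname{Re}\hat y(k)\hat y'(k)^*\qquad(k=1,\dots,13).$$

By Fourier inversion on $\mathbb Z_{13}$, this implies, for each column of the table,

$$x_px'_{p'}+x_{p'}x'_p=y_qy'_{q'}+y_{q'}y'_q. \tag{13}$$

Let $\mathcal Z=\{z:z\sim z\}$, and let $z^\circ=(x^\circ,y^\circ)$ consist of the uniform measures. Then $|\hat x^\circ(k)|=|\hat y^\circ(k)|=\sqrt3/4$ unless $13$ divides $k$, so $z^\circ\in\mathcal Z$.

**Lemma 5.** *The point $z^\circ$ is isolated in $\mathcal Z$, and it is the only $z\in\mathcal Z$ with $z\sim z^\circ$.*

*Proof.* For $z\in\mathcal Z$, (13) reads $x_px_{p'}=y_qy_{q'}$. Suppose all eight weights are positive. Multiply the equations of columns 1 and 4, of columns 2 and 5, and of columns 3 and 6. The three left-hand sides agree, so $y_6/y_2=y_5/y_6=y_2/y_5$. These ratios have product one. Hence $y_2=y_5=y_6=:\eta$, and then $x_1=x_3=x_9=:\xi$. The equations reduce to

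$$x_0\xi=\eta^2,\qquad y_0\eta=\xi^2. \tag{14}$$

Equality of the total masses, $\eta^2/\xi+3\xi=\xi^2/\eta+3\eta$, is the equation $(\eta-\xi)^3=0$. So $z=z^\circ$, and $z^\circ$ is isolated.

Now suppose $z\in\mathcal Z$ and $z\sim z^\circ$. Then (13) gives $x_p+x_{p'}=y_q+y_{q'}$. Adding the same columns as before, and using total mass one, we get $y_2=y_5=y_6=\eta$ and $x_1=x_3=x_9=\xi$. Since $x_0=1-3\xi$, the first column gives $\xi+\eta=1/2$. The first equation of (14) becomes $(2\xi-1/2)^2=0$, so $z=z^\circ$. ∎

### B. Tearing a series/parallel circuit

In the rest of this section, a *pair* $\mathcal P$ consists of two trajectories $w_a,w_b$ satisfying (S) and (R).

Fix continuous functions $\gamma_X$ and $\gamma_Y$ on $\mathbb T$. The first is nonnegative and vanishes exactly on $X$. The second has mean zero, takes values in $(-1,1]$, and equals one exactly on $Y$. Define

$$D(\mathcal P)=\bar\Delta_{aa}+\bar\Delta_{bb}+\bar\Delta_{ab},$$

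$$\ell(\mathcal P)=\bar\Delta_{aa}+\bar\Delta_{bb}+\int\gamma_X\Delta_{ab}+\Big(\bar\Delta_{ab}+\int\gamma_YW_{ab}\Big).$$

By (S) and (R), each of the four terms of $\ell$ is nonnegative. When $D>0$, the *profile* of the pair is

$$z(\mathcal P)=D^{-1}\big(\hat\Delta_{ab}(k),\,-\hat W_{ab}(k)\big)_{k=1}^{13}.$$

Its norm is at most one.

Expanding (2) gives, at every $k\ne0$,

$$|\hat\Delta_{ab}|^2-|\hat W_{ab}|^2=\hat\Delta_{aa}\hat\Delta_{bb}. \tag{15}$$

Call $\mathcal P$ and $\mathcal P'$ *adjacent* if, at every $k\ne0$,

$$\operatorname{Re}\big(\hat\Delta_{ab}(\hat\Delta'_{ab})^*-\hat W_{ab}(\hat W'_{ab})^*\big)=\tfrac12\big(\hat\Delta_{aa}\hat\Delta'_{bb}+\hat\Delta'_{aa}\hat\Delta_{bb}\big). \tag{16}$$

For fixed currents, (15) is a quadratic identity in the voltages, and (16) is its polarization. So two pairs with the same currents are adjacent. The same holds for two pairs with the same voltages.

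**Lemma 6.** *Consider sequences of pairs with $D>0$ and $\ell/D\to0$. Every limit point of their profiles lies in $\mathcal Z$. If two such sequences are termwise adjacent and their profiles converge to $z$ and $z'$, then $z\sim z'$.*

*Proof.* The densities $\Delta_{ab}/D$ and $-(W_{ab}-\varphi_a+\varphi_b)/D$ have $L_1$ norm at most one. Along a subsequence they converge weakly to measures $x$ and $y$.

Since $\ell/D\to0$, $x$ is a probability measure with $\int\gamma_X\,dx=0$, so it is supported on $X$. Also $\int\gamma_Y\,dy=1$, while $y$ has total variation at most one. So $y$ is a probability measure on $Y$.

By (S), $|\hat\Delta_{aa}(k)|\le\bar\Delta_{aa}\le\ell$, and likewise for $b$. Dividing (15) by $D^2$ and (16) by $DD'$, and passing to the limit, gives both claims. ∎

**Lemma 7.** *Let $\mathcal P_0$ be a pair of trajectories of a series/parallel RLC circuit, with $D>0$. There is a finite chain of pairs $\mathcal P_0,\dots,\mathcal P_r$, all with $D>0$, such that consecutive pairs are adjacent, $\ell/D$ is nonincreasing, and the first coordinate of $z(\mathcal P_r)$ has modulus zero or at least $1/2$.*

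*Proof.* Both $D$ and $\ell$ are bilinear in the currents and voltages. Suppose that, at fixed currents, the voltages of a pair are written as a sum or integral of pieces, each of which again gives a pair. Then some piece has $D>0$ and no larger ratio $\ell/D$, and this piece is adjacent to the original pair. The same holds with currents and voltages exchanged. Every step of the chain is a choice of this kind.

First follow the series and parallel connections down to a single element. This element has $D>0$, so it is a resistor.

Regard its current and voltage as functions on $\Omega=\{a,b\}\times\mathbb T$. After a change on a null set they are *similarly ordered*, meaning that $(v(\omega)-v(\omega'))(i(\omega)-i(\omega'))\ge0$ for all $\omega,\omega'$. Conversely, any similarly ordered square integrable functions are trajectories of some resistor, and so form a pair. Adding a constant to $v$ or to $i$, or negating both, does not affect $D$, $\ell$, the profile or adjacency.

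Use the decomposition

$$v=\int_{\mathbb R}\big(1_{\{v>\xi\}}-1_{\{0>\xi\}}\big)\,d\xi.$$

Its pieces are similarly ordered with $i$. Fubini's theorem applies, because the integral of the absolute value of the integrand is $|v|$. One step therefore replaces $v$ by an indicator function, and a second step does the same for $i$. Similarly ordered indicator functions belong to nested sets. After adding a constant and, if necessary, negating both, we have $v=1_E$ and $i=-1_F$ with $E$ and $F$ disjoint.

Cut $\Omega$ into twelve arcs of length $\pi/3$. Two more steps reduce each of $E$ and $F$ to its intersection with one arc. If both arcs lie in the same copy of $\mathbb T$, then $\Delta_{ab}=0$. Otherwise $\Delta_{aa}=\Delta_{bb}=0$, and $\Delta_{ab}$ is nonnegative and supported on an arc of length $2\pi/3$. In that case $|\hat\Delta_{ab}(1)|\ge\cos(\pi/3)\,\bar\Delta_{ab}=D/2$. ∎

### C. Proof of Theorem 2

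Let $F_N$ be the Fejér kernel of degree $N$. Define a real trigonometric polynomial $g$ of degree $N$ by $\hat g(0)=1$ and

$$\hat g(k)^2=\hat y^\circ(k)/\hat x^\circ(k),\qquad 1\le k\le N,$$

with any choice of square roots. These coefficients have modulus one. Let $\mathcal P^N$ consist of

$$(i_a,v_a)=(0,\ F_N*x^\circ*g),\qquad(i_b,v_b)=(-g,\ 0).$$

By (2) and (3),

$$\Delta_{aa}=\Delta_{bb}=0,\qquad\Delta_{ab}=F_N*x^\circ,\qquad W_{ab}=-F_N*y^\circ .$$

Thus (S) and (R) hold with $\varphi=0$, and $\mathcal P^N$ is an RLC limit by Theorem 1. We have $D(\mathcal P^N)=1$, and as $N\to\infty$, $\ell(\mathcal P^N)\to0$ and $z(\mathcal P^N)\to z^\circ$.

Suppose $\mathcal P^N$ were a series/parallel limit for infinitely many $N$. By continuity, there would be a sequence of pairs of trajectories of series/parallel circuits with $D\to1$, $\ell\to0$ and profiles tending to $z^\circ$.

By Lemma 5, choose $0<\rho<1/2-\sqrt3/4$ so that the closed ball of radius $\rho$ about $z^\circ$ contains no other point of $\mathcal Z$. Apply Lemma 7 to each pair in the sequence. Every chain ends outside the ball, and all but finitely many start inside it. In each of these, take the first pair whose profile is outside the ball, together with its predecessor. This gives two termwise adjacent sequences with $\ell/D\to0$.

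Pass to a subsequence along which both profiles converge. By Lemma 6, both limits lie in $\mathcal Z$. The limit of the predecessors lies in the ball, so it is $z^\circ$. The other limit $z$ has $\|z-z^\circ\|\ge\rho$ and $z\sim z^\circ$. This contradicts Lemma 5. Hence, for all large $N$, $\mathcal P^N$ is not a series/parallel limit.

Finally, Theorem 1 approximates such a $\mathcal P^N$ by regular RLC circuits. If each of these were a series/parallel limit, then $\mathcal P^N$ would be one too. ∎

## VII. Conclusions

On signals of a fixed period, the behaviors which can be approximated by monotone RLC circuits are exactly those satisfying (S) and (R). This separates three statements which hold together for linear one-ports. Transformers remain unnecessary. Reciprocity of the elements becomes visible at a single port, through an inequality which can be tested on measured waveforms. Series and parallel connections no longer suffice.

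Several questions remain. We have no explicit characterization of series/parallel limits, and we do not know whether some finite list of connection patterns, such as series, parallel and bridge, generates all RLC limits. The construction uses many resonators, and the least number of elements needed for a given accuracy is unknown. A synthesis which also matches transients would have to impose causality, which the conditions (S) and (R) do not involve.

## References

[1] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[2] O. Brune, "Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency," *J. Math. and Phys.*, vol. 10, 1931.

[3] R. Bott and R. J. Duffin, "Impedance synthesis without use of transformers," *J. Appl. Phys.*, vol. 20, 1949.

[4] R. J. Duffin, "Nonlinear networks. I," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

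[5] G. J. Minty, "Monotone networks," *Proc. R. Soc. Lond. A*, vol. 257, 1960.

[6] C. A. Desoer and F. F. Wu, "Nonlinear monotone networks," *SIAM J. Appl. Math.*, vol. 26, 1974.

[7] T. Chaffey and R. Sepulchre, "Monotone one-port circuits," arXiv:2111.15407, 2021.

[8] R. Sepulchre, T. Chaffey and F. Forni, "On the incremental form of dissipativity," arXiv:2208.04879, 2022.

[9] L. O. Chua and D. J. Curtin, "Synthesis of reciprocal piecewise-linear n-port resistors," Memo. UCB/ERL M78/84, Univ. California, Berkeley, 1978.

[10] B. Scellier and S. Mishra, "A universal approximation theorem for nonlinear resistive networks," arXiv:2312.15063, 2023.

[11] H. J. van Waarde, B. Scellier and E. T. Nguyen, "Target-clamped contrastive learning in nonlinear resistive networks with monotone elements," arXiv:2611.24162, 2026.

[12] H. J. van Waarde and R. Sepulchre, "Kernel-based models for system analysis," arXiv:2110.11735, 2021.

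[13] T. Furuya, Y. Korolev and T. Yaguchi, "Approximation of maximally monotone operators: A graph convergence perspective," arXiv:2605.12301, 2026.

[14] C. H. Page, "Frequency conversion with positive nonlinear resistors," *J. Res. Nat. Bur. Standards*, vol. 56, 1956.

[15] R. H. Pantell, "General power relationships for positive and negative nonlinear resistive elements," *Proc. IRE*, vol. 46, 1958.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[18] W. Millar, "Some general theorems for non-linear systems possessing resistance," *Phil. Mag.*, vol. 42, 1951.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970, §24.

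[20] P. Penfield, R. Spence and S. Duinker, *Tellegen's Theorem and Electrical Networks*. MIT Press, 1970.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[22] S. Darlington, "Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics," *J. Math. and Phys.*, vol. 18, 1939.

[23] J.-P. Kahane, *Séries de Fourier absolument convergentes*. Springer, 1970.

[24] G. W. Milton and P. Seppecher, "Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency," *Proc. R. Soc. A*, vol. 464, 2008.

[25] V. Šverák, "Rank-one convexity does not imply quasiconvexity," *Proc. Roy. Soc. Edinburgh A*, vol. 120, 1992.

[26] A. L. Patterson, "Ambiguities in the X-ray analysis of crystal structures," *Phys. Rev.*, vol. 65, 1944.

[27] J. Rosenblatt and P. D. Seymour, "The structure of homometric sets," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.
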